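# How Much Twist Can a Kronecker Take? Kernels in Rotated Coordinates on Incomplete Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

CUTS-GPR (Højlund et al., 2026) multiplies a vector by an additive kernel matrix in $O(N)$ time when the $N=\Theta(D^\alpha)$ data points fill the $\alpha$-dimensional cuts of a $D$-dimensional grid. It requires the kernel to be additive in the grid's own coordinates. We ask how far this requirement can be relaxed. We fix $\alpha\ge2$ and the 1D grid, use squared exponential base kernels, and let the kernel act on $Qx$, where $Q$ has bounded entries.

If $Q$ has $O(D)$ nonzeros, in any positions, the product to accuracy $\varepsilon$ costs $N\,\mathrm{polylog}(D/\varepsilon)$. If $Q$ has at most $d$ nonzeros per row and column, it costs $dN+Dd^{2\alpha-1}$ up to the same factors. We prove unconditionally that the latter bound is optimal up to logarithms, at inverse-polynomial accuracy and for $d\ge D^{\Omega(1)}$, among circuits that are symmetric under relabelling of coordinates. This class contains our algorithm and the CUTS-GPR factorization. In particular, allowing arbitrarily small rotations forces such circuits to have size $\Omega(N^2)$, both for the product and for the regression weights. For unrestricted algorithms, we show that counting $2\alpha$-cliques reduces to high-accuracy products with Haar-random rotations.

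## 1 INTRODUCTION

Iterative Gaussian process regression (GPR) spends most of its time on kernel matrix-vector products (MVPs). A dense MVP on $N$ points costs $N^2$ operations. Højlund, Lykke-Møller, Moss and Christiansen [1] reduce this to $O(N)$ by pairing an additive kernel of order $\alpha$ with the grid of points that differ from a reference in at most $\alpha$ coordinates, or *modes*.

Their method, CUTS-GPR, uses one coordinate system for both the grid and the kernel. There are reasons to want two. A molecule may be sampled along normal modes although its energy is closer to additive in local coordinates. One may also wish to use projected inputs [2] or a non-diagonal metric [3]. Finally, [1] suggests handling non-grid data by interpolation, as in KISS-GP [4], and a slightly rotated grid is a natural first test of that proposal.

We call the linear map between the two coordinate systems a *twist*. With $\alpha\ge 2$ and the 1D grid fixed, and for squared exponential kernels with bounded twists, our contributions are as follows.

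(i) We extend the near-linear MVP to every twist with $O(D)$ nonzeros. If each row and column has $d\le\sqrt D$ nonzeros, the cost is $dN$ up to logarithms. For the Gaussian kernel with a sparse non-diagonal metric, which is neither additive nor separable, the product is exact and the logarithms disappear (Theorem 3.1).

(ii) We prove a matching lower bound for symmetric circuits at inverse-polynomial accuracy when $d\ge D^{\Omega(1)}$ (Theorem 4.2). For arbitrarily small dense rotations the bound is $\Omega(N^2)$. It also applies to computing the weights and to scattered data.

(iii) We show that algorithms which break symmetry can do better. Every twist has a subquadratic MVP, and cosine transforms have a near-linear one (Proposition 5.1).

(iv) We reduce counting $2\alpha$-cliques to high-accuracy MVPs with a Haar-random rotation, with no symmetry assumption (Theorem 5.2).

### 1.1 Related Work

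Kronecker methods on complete grids [5, 6] and on downward closed grids [1, 7] need kernels whose terms factor along the grid axes. Fourier methods for additive kernels [8] accept arbitrary points, but their cost per point grows with the number of kernel terms, which here is $\Theta(N)$. We know of no earlier near-linear algorithm for the twists in (i), and of no earlier lower bound for these grids.

Existing lower bounds for kernel computations [9, 10] use adversarial point sets and assume a hardness hypothesis. Several hypotheses in that area were refuted in 2026 [11, 12]. None of our theorems assumes one.

Our tools come from elsewhere. The upper bound uses edge-cover counting [13, 14] and variable elimination as in join algorithms [15]. The lower bound adapts the Cai–Fürer–Immerman construction [16] and the support method for symmetric circuits [17–19]. We realize that construction by a small rotation inside the kernel, and obtain the sharp exponent by tracking the supports of wires. The subquadratic algorithm follows Nešetřil and Poljak [20]. The average-case reduction follows the extrapolation arguments of [21, 22].

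## 2 BACKGROUND

### 2.1 Incomplete Grids

Fix a cut level $\alpha\ge2$ and a 1D grid of $n$ points in $[-1,1]$ that contains $0$ and $1$. The incomplete grid consists of all points of its $D$-fold product with at most $\alpha$ nonzero coordinates. Its size is $N=\Theta(D^\alpha)$. We write $1_J$ for the point that equals one on the modes in $J$ and zero elsewhere.

Let $K$ be a kernel matrix on this grid. The GPR weights for data $\mathbf y$ are $(K+\sigma^2I)^{-1}\mathbf y$. For $0<\varepsilon\le1/2$, an *$\varepsilon$-product* is a vector $w$ with
$$\|w-Kv\|_\infty\le\varepsilon\|v\|_1 .$$
We count arithmetic operations and exponentials at unit cost. Implied constants may depend on all fixed parameters, and $D$ is large.

### 2.2 Twisted Kernels

Let $g(z)=e^{-z^2/2}$, and fix order variances $\sigma_0^2,\dots,\sigma_\alpha^2$ with $\sigma_\alpha^2>0$. For a $D\times D$ matrix $Q$ with entries bounded by a constant, the *twisted additive kernel* is
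$$k_Q(x,y)=\sum_{U\subseteq[D],\,|U|\le\alpha}\sigma_{|U|}^2\prod_{m\in U}g\big((Qx-Qy)_m\big).$$
A diagonal $Q$ gives one length scale per mode, which is the case covered by [1]. For a positive semidefinite $A$, the *full-metric kernel* is
$$k^A(x,y)=\exp\big(-\tfrac12(x-y)^{\mathsf T}A(x-y)\big).$$
The kernel matrices are $K_Q$ and $K^A$.

A matrix is *$(s,d)$-sparse* if its nonzeros lie in a given pattern of at most $s$ positions, with at most $d$ in each row and column. We always take $s\ge D$, and we put
$$W=s\,\big(D+\min\{s,d^2\}\big)^{\alpha-1}.$$

## 3 SPARSE TWISTS

**Theorem 3.1.**

(i) If $A$ is $(s,d)$-sparse, then $K^Av$ can be computed exactly in $O(W)$ operations.

(ii) If $Q$ is $(s,d)$-sparse, then an $\varepsilon$-product with $K_Q$ can be computed in $O\big(W\log^{2\alpha-1}(D/\varepsilon)\big)$ operations.

We have $W=O(s^\alpha)$, which is $O(N)$ when $s=O(D)$. Taking $s=dD$ gives $W=O(dN+Dd^{2\alpha-1})$. Both parts reduce to the following operation.

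### 3.1 The Biclique Transform

**Definition 3.2.** Let $B$ be a matrix whose rows and columns are indexed by two alphabets. Its *biclique transform* maps an array $v$ to
$$w(x_1,\dots,x_\alpha)=\sum_{y_1,\dots,y_\alpha}v(y_1,\dots,y_\alpha)\prod_{a,b=1}^{\alpha}B(x_a,y_b).$$

Write $B(x,y)=1+E(x,y)$ and expand the product. The transform becomes $\sum_F T_F$, where $F$ ranges over the subsets of $[\alpha]\times[\alpha]$ and $T_F$ has entries $\prod_{(a,b)\in F}E(x_a,y_b)$. We view $F$ as a bipartite graph between output and input positions.

**Example 3.3.** Let $\alpha=3$, and let $F$ contain all edges at output 1 and all edges at input 1. If $E$ has one dense row and one dense column, then $T_F$ has order $D^4$ nonzeros. It can nevertheless be applied in $O(D^3)$ operations. First sum over $y_2,y_3$ against $E(x_1,y_2)E(x_1,y_3)$. Then multiply by $E(x_1,y_1)$. Finally sum over $y_1$ against $E(x_2,y_1)E(x_3,y_1)$.

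König's theorem supplies such a three-step factorization for every $F$.

**Lemma 3.4.** If both alphabets have at most $D$ letters and $E$ is $(s,d)$-sparse, then the biclique transform costs $O(W)$.

*Proof.* Since $D^2\le D^\alpha\le W$, we can store $E$ as a table and initialize arrays with $\alpha$ indices.

First consider a bipartite graph with a matching that covers all its outputs. Suppose it acts on some of the indices of an array that has at most $\alpha$ indices. Its operator is the Kronecker product of the operators of its connected components, which we apply one at a time. No component has more outputs than inputs, so the number of indices never grows. An isolated input is simply summed over.

Any other component has $l\ge1$ inputs and at most $l$ outputs. Its nonzero entries can be listed in two ways.

- Choose one edge at each input, using the matching edge where there is one. These $l$ edges cover all vertices, which leaves at most $s^l$ candidates.
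- Follow a spanning tree from one edge. This leaves at most $s\,d^{2l-2}$ candidates.

Each candidate is checked in constant time. The component therefore costs $O\big(s\min\{s,d^2\}^{l-1}D^{\alpha-l}\big)=O(W)$.

By transposition, the same bound holds for a graph with a matching that covers all its inputs, provided the resulting array has at most $\alpha$ indices.

Now let $F$ be arbitrary. By König's theorem it has a matching and a vertex cover of equal size. Hence every cover vertex is matched to a vertex outside the cover. Let $C_{\rm out},C_{\rm in}$ be the two parts of the cover, and let $I_{\rm out},I_{\rm in}$ be their complements. No edge joins $I_{\rm out}$ to $I_{\rm in}$, so $T_F$ can be applied as follows.

1. Replace the indices $I_{\rm in}$ by $C_{\rm out}$, using the edges between these sets and retaining the indices $C_{\rm in}$.
2. Multiply entrywise by the factors for the edges between $C_{\rm out}$ and $C_{\rm in}$.
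3. Replace the indices $C_{\rm in}$ by $I_{\rm out}$, using the edges between these sets and retaining the indices $C_{\rm out}$.

The matching covers the outputs in step 1 and the inputs in step 3. The array in step 2 has at most $\alpha$ indices. Each step thus costs $O(W)$, and there are $2^{\alpha^2}=O(1)$ graphs $F$. ∎

### 3.2 Fast Matrix-Vector Products

*Proof of Theorem 3.1.* Take as letters the pairs $(i,\xi)$, where $i$ is a mode and $\xi$ is a nonzero grid value, together with a blank. A grid point is represented by any $\alpha$-tuple that lists its nonzero coordinates and is padded with blanks. We spread each input entry equally over its representations, set the other array entries to zero, and average the output over representations. We set $B=1$ whenever one letter is blank.

(i) With $\rho(x)=\exp(-x^{\mathsf T}Ax/2)$,
$$k^A(x,y)=\rho(x)\rho(y)\prod_{i:\,x_i\ne0}\ \prod_{j:\,y_j\ne0}e^{A_{ij}x_iy_j}.$$
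This is a biclique transform between two diagonal scalings. The matrix $E$ vanishes wherever $A_{ij}=0$, so Lemma 3.4 applies with $D,s,d$ multiplied by constants.

(ii) Let $L=\log(D/\varepsilon)$. All arguments of $g$ lie in a fixed interval $[-z_0,z_0]$. Poisson summation gives
$$\sum_{p\in\mathbb Z}\gamma_p\,e^{\mathrm i p\eta z}=\sum_{l\in\mathbb Z}g(z+2\pi l/\eta),\qquad \gamma_p=\frac{\eta\, g(p\eta)}{\sqrt{2\pi}}.$$
Choose $2\pi/\eta=z_0+C\sqrt L$, and keep the $O(L)$ terms with $|p\eta|\le C\sqrt L$. The truncated sum approximates $g$ on $[-z_0,z_0]$ with error $O(e^{-C^2L/2})$. For a large constant $C$, substituting it into the $O(D^\alpha)$ terms of $k_Q$ changes each entry by at most $\varepsilon/2$.

The resulting matrix is $\Phi\Lambda\Phi^*$. The columns of $\Phi$ are indexed by a set $U$ and frequencies $(p_m)_{m\in U}$. The matrix $\Lambda$ is diagonal with entries $\sigma_{|U|}^2\prod_{m\in U}\gamma_{p_m}$, and
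$$\Phi_{x,(U,p)}=\prod_{i:\,x_i\neq0}\ \prod_{m\in U}e^{\mathrm i\eta p_mQ_{mi}x_i}.\tag{1}$$
Thus $\Phi$ and $\Phi^*$ are biclique transforms, with second alphabet consisting of the pairs $(m,p)$ and a blank. The parameters $D,s,d$ grow by a factor $O(L)$, so $W$ grows by $O(L^{2\alpha-1})$. ∎

## 4 A MATCHING LOWER BOUND FOR SYMMETRIC CIRCUITS

### 4.1 The Model and the Result

**Definition 4.1.** A *circuit* is a finite directed acyclic graph of gates and labelled wires. It has one input gate for each entry of $Q$ (or $A$) and of $v$, and one output gate for each grid point. Each non-input gate applies an arbitrary function to the multiset of (label, value) pairs on its incoming wires. The *size* is the number of wires.

Let $\Pi$ be a group of permutations of the modes. The circuit is *$\Pi$-symmetric* if $\Pi$ acts on its gates and wires, preserving incidence, labels and gate functions. We require that $\pi\in\Pi$ maps the input $Q_{mi}$ to $Q_{\pi m,\pi i}$, the input $v_y$ to $v_{\pi y}$, and the output at $x$ to the output at $\pi x$.

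In such a circuit, a gate $G$ has the same value on an input $\mathcal I$ as $\pi G$ has on the relabelled input $\pi\mathcal I$.

The three factors $\widehat L,\widehat M,\widehat U$ of [1] have $O(N)$ nonzeros, given by formulas that treat all modes alike. Multiplying by them is therefore a symmetric circuit of size $O(N)$. Our algorithms index every sum and product by tuples of letters, so they are symmetric under all permutations that preserve the sparsity pattern. Conjugate gradient steps also preserve symmetry. Strassen's algorithm, the FFT across modes, random sketching and tie-breaking by index fall outside the model.

**Theorem 4.2.** Fix $\delta,\lambda\in(0,1]$. There is $c_0>0$ such that the following holds for large $D$. Let $\Omega_1,\dots,\Omega_r$ be disjoint blocks of $d\ge D^\lambda$ modes each, and let $\Pi=\prod_l\mathrm{Sym}(\Omega_l)$. Suppose that a $\Pi$-symmetric circuit computes a $c_0d^{-\alpha^2}$-product for every $v$ and every rotation $Q$ that acts within the blocks and has $\|Q-I\|_2\le\delta$. Then its size is
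$$\Omega\Big(r\,d^{2\alpha}+\binom r\alpha d^{\alpha+1}\Big).$$
The same holds for $K^A$, where $A-I$ is supported on the blocks and $\|A-I\|_2\le\delta$.

For $r=\lfloor D/d\rfloor$ the bound is $\Omega(Dd^{2\alpha-1}+dN)$. For one block of size $\lfloor\sqrt s\rfloor$ it is $\Omega(s^\alpha)$. Both match Theorem 3.1, up to a constant for $K^A$ and up to logarithms for $K_Q$. For $d=D$ the bound is $\Omega(N^2)$.

**Corollary 4.3.** Fix $\delta,\sigma^2>0$. There is a constant $C$ such that the following holds. Any $\mathrm{Sym}(D)$-symmetric circuit that computes $(K_Q+\sigma^2I)^{-1}\mathbf y$ with entrywise error at most $D^{-C}\|\mathbf y\|_1$, for all $\mathbf y$ and all rotations with $\|Q-I\|_2\le\delta$, has size $\Omega(N^2)$.

*Proof.* See Appendix A. ∎

Theorem 4.2 also limits the extension to non-grid data. We have $k_Q(x,y)=k_I(Qx,Qy)$, and the points $Qx$ are computed by a symmetric circuit of size $O(ND)=o(N^2)$. Hence an MVP circuit for the ordinary additive kernel on scattered data needs size $\Omega(N^2)$ at accuracy $c_0D^{-\alpha^2}$, if it is symmetric in the modes and in the data points. This is so even when every data point is within $\delta\sqrt\alpha$ of its grid point.

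### 4.2 An Identity for Small Rotations

For an angle $\varphi$, define
$$h(z)=g(\cos\varphi+z\sin\varphi)-g(z\sin\varphi)+g(z\cos\varphi-\sin\varphi)-g(z\cos\varphi).$$

**Lemma 4.4.** Let $Y$ be a set of modes, and give each $j\in Y$ its own *twin* $j'\notin Y$. Let $R$ rotate each plane $(e_j,e_{j'})$ by $\varphi$, and let $O$ be an orthogonal matrix fixing $e_j$ for all $j\in Y$. If $x$ vanishes on $Y$, and $T\subseteq Y$ has $\alpha$ elements, then
$$\sum_{J\subseteq T}(-1)^{\alpha-|J|}k_{RO}(x,1_J)=\sigma_\alpha^2\prod_{j\in T}h\big((Ox)_{j'}\big).\tag{2}$$
Moreover, $h^{(\alpha)}(0)\ne0$ for all sufficiently small $\varphi>0$.

*Proof.* Put $y=1_J$ and $z=(Ox)_{j'}$. The value $y_j$ affects only coordinates $j$ and $j'$ of $RO(x-y)$. These equal $-y_j\cos\varphi-z\sin\varphi$ and $-y_j\sin\varphi+z\cos\varphi$.

A kernel term $U$ therefore cancels unless it meets all $\alpha$ pairs $\{j,j'\}$ with $j\in T$. Since $|U|\le\alpha$, it then consists of exactly one mode from each pair. Summing over these choices gives (2).

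Next,
$$h^{(\alpha)}(0)=\sin^\alpha\!\varphi\,\big[g^{(\alpha)}(\cos\varphi)-g^{(\alpha)}(0)\big]+\cos^\alpha\!\varphi\,\big[g^{(\alpha)}(-\sin\varphi)-g^{(\alpha)}(0)\big].$$
As $\varphi\to0$, the leading term is $\frac52\varphi^2$ for $\alpha=2$. It is $-g^{(\alpha+1)}(0)\varphi$ for odd $\alpha\ge3$, and $\frac12g^{(\alpha+2)}(0)\varphi^2$ for even $\alpha\ge4$. No even derivative of $g$ vanishes at zero. ∎

From now on, $\varphi\le\delta/2$ is a sufficiently small positive constant.

### 4.3 Supports

We use the following consequence of [23, Theorem 5.2B]. For fixed $k$ and large $d=|\Omega|$, every subgroup of $\mathrm{Sym}(\Omega)$ of index less than $\binom dk$ contains $\mathrm{Alt}(\Omega\setminus\Delta)$ for some $\Delta$ with $|\Delta|<k$.

We may assume that the circuit in Theorem 4.2 has at most $D^{2\alpha}$ wires, and we discard isolated internal gates. Fix an integer $k>2\alpha/\lambda$ and a block $\Omega$. By the orbit–stabilizer theorem, each wire is fixed by some $\mathrm{Alt}(\Omega\setminus\Delta)$ with $|\Delta|<k$, and so is each gate.

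Two such sets $\Delta$ can be replaced by their intersection, because the alternating groups on two large overlapping sets generate the alternating group on their union. There is thus a least such $\Delta$, called the *support in $\Omega$*. Supports have the following properties.

- The support of a wire contains the supports of both its ends.
- The support of the input $Q_{mi}$ is $\{m,i\}\cap\Omega$. The support of the input or output at a grid point is its set of displaced modes in $\Omega$.
- Applying $\pi\in\Pi$ to a wire or gate applies $\pi$ to its support. Hence a wire with supports $\Delta_1,\dots,\Delta_r$ has an orbit of size at least $\prod_l\binom d{|\Delta_l|}$.

In particular, each wire has nonempty support in at most $2\alpha/\lambda$ blocks. The next two lemmas concern this circuit.

**Lemma 4.5.** In each block, some wire has support of size at least $2\alpha$.

**Lemma 4.6.** For any $\alpha$ distinct blocks, some wire has nonempty support in all of them and support of size at least two in one of them.

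*Proof of Theorem 4.2.* Lemma 4.5 gives at least $\binom d{2\alpha}$ wires for each block. Lemma 4.6 gives at least $\binom d2d^{\alpha-1}$ wires for each set of $\alpha$ blocks. A wire is counted only for blocks in which its support is nonempty, so it is counted $O(1)$ times. ∎

### 4.4 Proof of Lemma 4.5

**The inputs.** Take $\alpha$ *left* colours, denoted $a$, and $\alpha$ *right* colours, denoted $b$. A *type* of colour $u$ is a vector of signs $(\chi_{uu'})_{u'\ne u}$ with product $+1$. Any $2\alpha-2$ signs of a uniformly random type are independent and uniform.

Let $M$ be the largest multiple of $2^{2\alpha-2}$ with $3\alpha M\le d$. Inside the block $\Omega$, choose disjoint sets $V_u$ of $M$ modes of each colour $u$, and assign every type equally often. Let $Y=\bigcup_bV_b$. Give each $j\in Y$ a further mode $j'\in\Omega$ as its twin, with the same colour and type. Since $2\alpha-2\ge2$, the vectors
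$$p_{ab}=\frac1{\sqrt M}\sum_{i\in V_a}\chi_{ab}(i)\,e_i,\qquad q_{ab}=\frac1{\sqrt M}\sum_{j\in V_b}\chi_{ba}(j)\,e_{j'}$$
are orthonormal.

Let $c$ assign a sign to each unordered pair of colours, and put $\theta=\delta/2$. Let $O_c$ rotate each plane $(p_{ab},q_{ab})$ by the angle $c_{ab}\theta$. Set $Q_c=RO_c$, so that $\|Q_c-I\|_2\le\delta$.

If $T$ contains one mode $j_b$ from each $V_b$, set
$$v_c(1_T)=\prod_{b<b'}c_{bb'}\,\chi_{bb'}(j_b)\,\chi_{b'b}(j_{b'}).$$
Set $v_c=0$ elsewhere. The inputs $\mathcal I_c=(Q_c,v_c)$ have two properties.

- *Locality.* An input entry depends on $c_{uu'}$ only if its support contains modes of both colours $u$ and $u'$.
- *Switching.* For distinct colours $u,u',u''$, some even permutation of the modes of colour $u$ has the same effect on $\mathcal I_c$ as flipping both $c_{uu'}$ and $c_{uu''}$.

Locality follows from the definitions, since $\cos(c_{ab}\theta)$ does not depend on $c_{ab}$ and $R$ mixes only modes of equal colour. For switching, pair up and exchange the modes of $V_u$ whose types differ exactly in $\chi_{uu'}$ and $\chi_{uu''}$, and let twins follow. This uses $M/2$ or $M$ transpositions, and $4$ divides $M$.

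**The correct output.** Let $x$ equal one on a single mode of all-plus type in each $V_a$, and zero elsewhere. Then
$$(O_cx)_{j'}=t\sum_ac_{ab}\chi_{ba}(j)\quad\text{for }j\in V_b,\qquad t=\frac{\sin\theta}{M}.$$
Summing $v_c$ over any one $j_b$ gives zero. In $(K_{Q_c}v_c)_x$ we may therefore replace $k_{Q_c}(x,1_T)$ by the alternating sum (2). Using $\prod_{b'\ne b}\chi_{bb'}=\prod_a\chi_{ba}$, we obtain
$$(K_{Q_c}v_c)_x=\sigma_\alpha^2(M\kappa)^\alpha\prod_{b<b'}c_{bb'}\prod_{a,b}c_{ab},\qquad \kappa=\mathbb E\Big[\zeta_1\cdots\zeta_\alpha\,h\Big(t\sum_a\zeta_a\Big)\Big],\tag{3}$$
where the $\zeta_a$ are independent uniform signs.

The number $\kappa$ is a central difference. It equals $t^\alpha$ times a weighted average of $h^{(\alpha)}$ on $[-\alpha t,\alpha t]$, so $|\kappa|=\Theta(d^{-\alpha})$. Also $\|v_c\|_1=M^\alpha$. For small $c_0$, the circuit's output at $x$ must therefore have the sign of (3). In particular, it changes when one $c_{ab}$ is flipped.

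For the full-metric kernel, define $q_{ab}$ with $e_j$ in place of $e_{j'}$, and take
$$A_c=I+\theta\sum_{a,b} c_{ab}(p_{ab}q_{ab}^{\mathsf T}+q_{ab}p_{ab}^{\mathsf T}).$$
Locality and switching still hold. Direct substitution gives (3) with $h=\exp$, with $t=\theta/M$, and with $e^{-\alpha}$ in place of $\sigma_\alpha^2$.

**The circuit's output.** Suppose that every wire has support of size at most $2\alpha-1$ in $\Omega$. Call a function of the input *$\Delta$-blind* if, for every $c$, its value on $\mathcal I_c$ is unchanged by flipping any sign $c_{uu'}$ whose colour $u$ does not occur in $\Delta$. A $\Delta$-blind function is also blind for every superset of $\Delta$.

We show by induction that each gate is blind for its support. For input gates this is locality.

Let $G$ be another gate, with support $\Delta$. The group $H=\mathrm{Alt}(\Omega\setminus\Delta)$ permutes its incoming wires. Take one orbit, and a wire $e$ in it with support $\Delta\sqcup\{m_1,\dots,m_l\}$.

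For a tuple $z$ of $l$ distinct modes of $\Omega\setminus\Delta$, choose $\pi\in H$ sending $(m_1,\dots,m_l)$ to $z$, and put $e(z)=\pi e$. By the definition of support, this does not depend on the choice of $\pi$. The map $z\mapsto e(z)$ is $H$-equivariant, so it reaches each wire of the orbit equally often.

For a prefix $z_{\le j}$, let $f(z_{\le j})$ be the multiset of values carried by $e(z)$ over all completions $z$. Put $\Delta'=\Delta\cup\{z_1,\dots,z_j\}$. By symmetry, $f(z_{\le j})$ is unchanged when the input is relabelled by an element of $\mathrm{Alt}(\Omega\setminus\Delta')$.

We claim that $f(z_{\le j})$ is $\Delta'$-blind, and argue downwards from $j=l$. For $j=l$, this follows from the induction hypothesis for the gate at the tail of $e(z)$.

For $j<l$ we have $|\Delta'|\le2\alpha-2$, so at least two colours are missing from $\Delta'$. Let $u$ be missing, let $u'\neq u$ be arbitrary, and let $u''$ be a second missing colour. After one more mode is added, $u$ or $u''$ is still missing. Hence flipping $c_{uu''}$ changes none of the multisets $f(z_{\le j+1})$, and so does not change their union $f(z_{\le j})$.

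If $u'=u''$, we are done. Otherwise, switching shows that flipping $c_{uu'}$ and $c_{uu''}$ together does not change $f(z_{\le j})$. Flipping $c_{uu'}$ alone therefore does not change it either. This proves the claim.

Taking $j=0$, each orbit of incoming wires delivers a $\Delta$-blind multiset. Labels are constant on orbits, so $G$ is $\Delta$-blind.

The support of the output at $x$ contains no right colour. That output is thus unchanged when $c_{ab}$ is flipped, which is a contradiction. ∎

### 4.5 Proof of Lemma 4.6

In the $a$th block choose four modes $i_a,j_a,\bar\imath_a,\bar\jmath_a$. Let $Q$ rotate the planes $(i_a,j_a)$ and $(\bar\imath_a,\bar\jmath_a)$ by $\varphi$. If $T$ contains exactly one of $j_a,\bar\jmath_a$ for each $a$, let $v(1_T)$ be $-1$ to the power of the number of barred modes in $T$. Set $v=0$ elsewhere.

Put $X=\{i_1,\dots,i_\alpha\}$ and $x=1_X$. As in Lemma 4.4, only kernel terms with one mode from each quadruple survive. Thus $(K_Qv)_x=\sigma_\alpha^2\beta^\alpha$, where
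$$\beta=g(\cos\varphi+\sin\varphi)+g(\cos\varphi-\sin\varphi)+2-2g(\cos\varphi)-2g(\sin\varphi)=\varphi^2+O(\varphi^4).$$
For the full-metric kernel, let $A-I$ have off-diagonal entries $\varphi$ on the same planes. Then $(K^Av)_x=e^{-\alpha}(e^\varphi-1)^\alpha$. In both cases the output at $x$ must distinguish $v$ from $-v$.

Let "support" now mean the union of the supports in the $\alpha$ blocks. Suppose that no wire has support strictly containing $X$. We show by induction that no gate with support inside $X$ distinguishes $v$ from $-v$.

- If the support omits some $i_a$, the gate is fixed by the even permutation $(i_a\,\bar\imath_a)(j_a\,\bar\jmath_a)$. This permutation preserves the matrix and negates $v$.
- An input gate with support $X$ holds a matrix entry or a zero entry of $v$.
- For any other gate with support $X$, each incoming wire has support exactly $X$. The tails of these wires have support inside $X$, so the induction hypothesis applies.

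The output at $x$ has support $X$, which is a contradiction. ∎

## 5 UNRESTRICTED ALGORITHMS

The symmetry assumption in Theorem 4.2 cannot be dropped.

**Proposition 5.1.** Up to factors polylogarithmic in $D/\varepsilon$, an $\varepsilon$-product with $K_Q$ has the following costs.

(i) It costs $D^{2\alpha-(3-\mu)\lfloor2\alpha/3\rfloor}$ for every $Q$, if $m\times m$ matrices can be multiplied in $O(m^\mu)$ operations. For example, $\mu=\log_27$ is admissible [24].

(ii) It costs $N$ if $Q_{mi}=a_mb_i\cos(2\pi\nu_m\nu'_i/P)$, with given bounded $a_m,b_i$ and integers $\nu_m,\nu_i'$ and $P=O(D)$.

*Proof.* See Appendix B. ∎

Part (ii) includes the discrete cosine transform, which relates the sites of a uniform chain to its normal modes. A typical rotation, in contrast, can be used to count cliques.

**Theorem 5.2.** Suppose that, for every $v$ and $\varepsilon$, an algorithm returns an $\varepsilon$-product with $K_Q$ with probability at least $9/10$ over a Haar-random $Q\in SO(D)$ and its own randomness. Then the $2\alpha$-cliques of any graph on $\lfloor D/(3\alpha)\rfloor$ vertices can be counted with probability at least $2/3$. The reduction makes $O(\log D)$ calls with $\log(1/\varepsilon)=O(\log^2D)$ and uses $O((N+D^3)\log D)$ further operations. Here sampling or factorizing a dense $D\times D$ matrix is charged $O(D^3)$.

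*Proof.* See Appendix C. ∎

For $\alpha\ge3$, an MVP of cost $N\,\mathrm{polylog}(D/\varepsilon)$ for most rotations would thus count $2\alpha$-cliques in about the square root of the time of exhaustive search.

## 6 CONCLUSIONS, LIMITATIONS AND EXTENSIONS

For squared exponential kernels, the near-linear MVP of CUTS-GPR survives every bounded twist with $O(D)$ nonzeros. For symmetric circuits at inverse-polynomial accuracy, mixing $d\ge D^{\Omega(1)}$ modes costs $dN+Dd^{2\alpha-1}$ up to logarithms. The second term takes over at $d=\sqrt D$ and reaches $N^2$ at $d=D$.

The results are asymptotic, and we report no experiments. Our algorithm has a constant of order $2^{\alpha^2}$ and a worse dependence on $n$ than [1]. We have not treated other base kernels or kernel centering. The lower bounds do not exclude fast products of low accuracy.

The inputs in Theorem 4.2 are highly structured, and their hardness is specific to symmetric circuits. Theorem 5.2 covers all algorithms and typical rotations, but it is only a reduction: its strength depends on the true cost of counting cliques. The optimal exponent for unrestricted algorithms remains open.

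## Appendix A. The lower bound for the weights

We may assume $\delta\le1$. Use the inputs of Section 4.4 with a single block of size $D$, and put $S_c=K_{Q_c}+\sigma^2I$.

Consider the permutations that preserve each $V_u$, the types and the twin pairs. They have $O(1)$ orbits on the grid, commute with every $S_c$, and fix every $v_c$. The vectors they fix therefore form a space of bounded dimension that contains each $v_c$ and is invariant under each $S_c$.

Multiply the characteristic polynomials of the $O(1)$ matrices $S_c$ on this space. The result is a polynomial $z^\ell+\sum_{l<\ell}a_lz^l$ of bounded degree whose value at $S_c$ annihilates $v_c$ for every $c$. Its coefficients are $D^{O(1)}$, since $\|S_c\|_2=O(D^{2\alpha})$. Hence
$$K_{Q_c}v_c=-\sigma^2v_c-\sum_{l<\ell}a_l\,S_c^{-(\ell-1-l)}v_c .\tag{4}$$

Suppose that the solver has fewer than $\binom D{2\alpha}$ wires. Then all its wires have support of size at most $2\alpha-1$. Chain $\ell-1$ copies of it, and form the combination (4) at each grid point. The new circuit is symmetric and obeys the same bound on supports.

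Each solve has Euclidean error at most $ND^{-C}$ times the Euclidean norm of its input. Also $\|S_c^{-1}\|_2\le\sigma^{-2}$. The total error is thus at most $D^{O(1)-C}\|v_c\|_1$.

For large $C$, the new circuit computes a $c_0D^{-\alpha^2}$-product on every $\mathcal I_c$. Section 4.4 uses no other inputs and shows this to be impossible. ∎

## Appendix B. Algorithms that break symmetry

By Section 3.2, it suffices to apply the biclique transform (1) and its adjoint. The alphabets have $O(DL)$ letters.

**(i)** Let $l=\lfloor2\alpha/3\rfloor$. Split the tuples as $x=(x',x'')$ and $y=(y',y'')$, where $x'$ and $y'$ have length $l$. For two tuples, let $B(\cdot,\cdot)$ denote the product over all pairs of their letters. Then
$$w(x)=\sum_{y''}B(x,y'')\sum_{y'}B(x',y')\,\big[B(x'',y')\,v(y',y'')\big].$$
The inner sum is a matrix product with rows $x'$, inner index $y'$ and columns $(x'',y'')$. Ignoring powers of $L$, it splits into $D^{2\alpha-3l}$ square products of order $D^l$. The remaining work is $O(D^{2\alpha-l})$, which is no larger because $\mu\ge2$.

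**(ii)** An entry of $B$ has the form $\exp(\mathrm iz\cos\psi)$, where $\psi=2\pi\nu_m\nu_i'/P$ and $z=(\eta pa_m)(\xi b_i)=O(\sqrt L)$. For a blank letter, take its factor in $z$ and its integer label to be zero.

Truncating the exponential series at degree $O(L)$ gives error $(\varepsilon/D)^C$, for any desired constant $C$. Since $\operatorname{tr}\Lambda=O(D^\alpha)$, this changes the entries of $\Phi\Lambda\Phi^*$ by at most $\varepsilon/2$.

Expanding the powers of the cosine writes the truncated $B$ as a sum of $O(L^2)$ terms
$$f(x)\,f'(y)\,e^{2\pi\mathrm i\,k\,\nu'(x)\nu(y)/P},\qquad k\in\mathbb Z.$$
The product over all $\alpha^2$ pairs then has $O(L^{2\alpha^2})$ terms. Up to diagonal scalings, each has entries
$$\exp\Big(\frac{2\pi\mathrm i}P\sum_b\nu(y_b)\sum_ak_{ab}\,\nu'(x_a)\Big).$$
To apply it, accumulate the input according to $(\nu(y_b))_b \bmod P$, take one FFT on $\mathbb Z_P^\alpha$, and read the result at $(\sum_ak_{ab}\nu'(x_a))_b$. The adjoint has the same form. ∎

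## Appendix C. Counting cliques with random rotations

**Encoding the graph.** Take $\alpha$ left copies $V_a$ and $\alpha$ right copies $V_b$ of the vertex set as modes, and give the right modes twins. For $F\subseteq[\alpha]\times[\alpha]$, define a matrix $G$ with rows indexed by twins and columns by left modes. For $i\in V_a$ and $j\in V_b$, set $G_{j'i}=1$ if $(a,b)\in F$ and the two vertices are adjacent, and set $G_{j'i}=0$ otherwise.

With $t=1/(2D)$, the matrix
$$O_F=\begin{pmatrix}(I-t^2G^{\mathsf T}G)^{1/2}&-tG^{\mathsf T}\\ tG&(I-t^2GG^{\mathsf T})^{1/2}\end{pmatrix}$$
is a rotation of the left modes and twins. Extend it by the identity, and put $Q_F=RO_F$.

Let $\mathbf u$ be the indicator of the points $1_S$, where $S$ takes one mode from each $V_a$ and these modes represent an $\alpha$-clique. Let
$$v=\sum_T\sum_{J\subseteq T}(-1)^{\alpha-|J|}e_{1_J},$$
where $T$ ranges over the corresponding sets of right modes. Both vectors have $\ell_1$ norm $O(D^\alpha)$.

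Apply (2) and take the alternating sum over $F$. A pair $(S,T)$ cancels unless all $\alpha^2$ edges between $S$ and $T$ are present. Therefore
$$\sum_F(-1)^{\alpha^2-|F|}\,\mathbf u^{\mathsf T}K_{Q_F}v=\sigma_\alpha^2\,\tilde\kappa^{\alpha}\,(2\alpha)!\cdot\#\{2\alpha\text{-cliques}\},$$
where $\tilde\kappa=\sum_{l=0}^{\alpha}(-1)^{\alpha-l}\binom\alpha lh(lt)$. By Lemma 4.4, $|\tilde\kappa|=\Theta(D^{-\alpha})$. It thus suffices to compute each of these $O(1)$ bilinear forms with error $o(D^{-\alpha^2})$.

**A path of nearly random rotations.** Draw a Haar-random rotation. Almost surely it equals $e^Z$ for a unique skew-symmetric $Z$ with $\|Z\|_2<\pi$. Put
$$Q(\tau)=Q_F\,e^{(1-\tau)Z},\qquad f(\tau)=\mathbf u^{\mathsf T}K_{Q(\tau)}v .$$
We want $f(1)$.

By the formula for the differential of the exponential map [25, Chapter 1], the density of $Z$ is proportional to
$$J(Z)=\prod\frac{\sin(\omega/2)}{\omega/2}.$$
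The product is over the eigenvalues $\mathrm i\omega$ of $\operatorname{ad}Z$, which satisfy $|\omega|<2\pi$. Since $\sin z/z$ is positive and decreasing on $[0,\pi)$, we have $J((1-\tau)Z)\ge J(Z)$ for $0\le\tau<1$.

The density of $Q(\tau)$ relative to Haar measure is therefore at most $(1-\tau)^{-D(D-1)/2}$. This is at most $20/19$ when $0\le\tau\le\tau_0=1/(10D^2)$. At each such $\tau$, the algorithm fails with probability at most $2/19$.

**Extrapolation.** Put $\ell=\lceil\frac13\log_2D\rceil$ and $\varrho=17\cdot8^{\alpha^2+3\alpha+1}$. The function $f$ is entire. For complex $|\tau|\le\varrho$ we have $\|Q(\tau)\|_2\le e^{\pi\varrho}$, so $|f(\tau)|=O(D^{3\alpha})$. By Cauchy's estimates, the Taylor polynomial $p$ of $f$ at zero of degree $\ell-1$ satisfies
$$|f(\tau)-p(\tau)|=O\big(D^{3\alpha}(|\tau|/\varrho)^\ell\big)\qquad(|\tau|\le1).\tag{5}$$

Call the algorithm at the nodes $\tau=l\tau_0/(3\ell)$, for $1\le l\le3\ell$, with $\varepsilon=(\tau_0/\varrho)^\ell$. By Markov's inequality, at least $2\ell$ calls succeed with probability at least $13/19$. Each successful call gives $p(\tau)$ with error at most $\epsilon_1=O(D^{3\alpha}\varepsilon)$.

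For each of the at most $8D$ subsets of $2\ell$ nodes, fit a polynomial of degree below $\ell$ by least squares. Let $\tilde p$ be the fit with the smallest residual. When $2\ell$ calls succeed, that residual is at most $\sqrt{2\ell}\,\epsilon_1$, and the chosen subset contains at least $\ell$ successful nodes. At these nodes $|p-\tilde p|\le(1+\sqrt{2\ell})\epsilon_1$.

The nodes lie in $[0,1]$ and are at least $\tau_0/(3\ell)$ apart. Lagrange interpolation from $\ell$ of them to $\tau=1$ therefore amplifies errors by at most
$$\Big(\frac{3\ell}{\tau_0}\Big)^{\ell-1}\sum_{l=1}^{\ell}\frac1{(l-1)!\,(\ell-l)!}=\frac{(6\ell/\tau_0)^{\ell-1}}{(\ell-1)!}\le\Big(\frac{17}{\tau_0}\Big)^{\ell}.$$
Together with (5), this gives
$$|\tilde p(1)-f(1)|=O\big(\sqrt\ell\,D^{3\alpha}(17/\varrho)^\ell\big)=O\big(\sqrt{\log D}\;D^{-\alpha^2-1}\big).$$

Repeat the procedure a constant number of times for each $F$ and take medians. All the bilinear forms are then accurate enough with probability at least $2/3$, and rounding gives the number of cliques. ∎
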